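# The Label Threshold of Local Clustering in a Sparse Two-Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised local clustering starts from a few labeled nodes and tries to extract their cluster while reading little more of the graph than the cluster itself. We study how many labels this takes in the sparse two-block model with equal expected degrees. The cluster has $s=n^{\alpha+o(1)}$ of the $n$ vertices, where $0<\alpha<1$. The average degree $d$ and signal strength $\lambda$ are constants with $d\lambda>1$, and $\beta$ is defined by $d\lambda^\beta=1$. Assume that the number of labels tends to infinity but is polynomially smaller than $s$, and that $\alpha\le 3/4$ or $\beta<3$. We prove that a constant fraction of the cluster can be extracted with $s^{1+o(1)}$ adjacency queries if and only if $\beta\ge2$ and the label ratio is at least $(s/n)^{\beta(\beta-1)/2+o(1)}$. The lower bound is unconditional and covers all adaptive algorithms. The matching algorithm uses exhaustive search, so the threshold concerns queries and not running time.

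## 1 Introduction

A local clustering algorithm receives a few seeds and explores the graph around them. Its cost should depend on the size of the target cluster and not on the size of the graph. The classical guarantees require small conductance [1], and the recovery guarantees of [2, 3] require conductance at most of the order of the inverse mixing time inside the cluster. They do not cover a sparse cluster that sends half of its edges outside.

The compressive sensing methods of Lai and Mckenzie [4] and Lai and Shen [5] first grow an initial cut from the seeds and then refine it. Shen, Lai and Li [6] identified the initial cut as the weak point and replaced it by the entire graph. Their analysis still assumes that a removal set, consisting of a constant fraction of the cluster, has been found. This leaves a basic question. How few labels suffice to find such a set locally, and when is every locally computed initial cut bound to be poor?

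The stochastic block model is a natural setting for this question. With the entire graph available, the central quantity is the Kesten–Stigum ratio $d\lambda^2$ [7]. Two unequal blocks with equal degrees are studied in [8], revealed labels in [9], and exhaustive search for one small community in [10]. The closest work is that of Chin, Mossel, Sohn and Wein [11] and Carpentier, Giraud and Verzelen [12]. For $n^\chi$ communities with $\chi>1/2$, they give algorithms and low-degree lower bounds around the curve $d\lambda^{1/\chi}=1$, again with the entire graph available. Query bounds are known for testing expansion and clusterability [13, 14], and for exact recovery of two balanced blocks through a noisy oracle [15]. We know of no published result that determines the number of labels needed for local extraction.

In this paper, we determine that number, up to factors $n^{o(1)}$, in the constant-degree model of Section 2. The result covers all parameters for clusters of size up to $n^{3/4}$, and all cluster sizes when $d\lambda^3<1$. In this range, with $m\to\infty$ labels and $m$ polynomially smaller than $s$, almost linearly many queries suffice exactly when
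$$
d\lambda^2\ge1\qquad\text{and}\qquad \frac ms\ \ge\ \Big(\frac sn\Big)^{\beta(\beta-1)/2+o(1)} .
$$
In particular, with $n^{o(1)}$ labels, the Kesten–Stigum condition stops being sufficient once the cluster is polynomially larger than $\sqrt n$. Below the threshold, every initial cut of almost linear size and cost misses almost all of the cluster. We also obtain the exact query exponent in a region below the threshold.

The main difficulty is the lower bound. An algorithm may find polynomially many cycles inside the cluster, among many more outside it, and may use them to choose its next queries. We control this with a fractional moment of the posterior, summed over all sets of explored nodes, together with an argument that repeatedly improves a crude bound on that sum.

## 2 Preliminaries

### 2.1 Graph Notations and Concepts

Graphs may have parallel edges. The *excess* of a graph is its number of edges minus its number of vertices. The *ball* of radius $h$ around a set consists of the vertices within distance $h$ of it. An event holds *whp* if its probability tends to one. The letter $K$ denotes constants that do not depend on $n$ and may change from line to line. We always take $n$ large.

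### 2.2 The Block Model

**Definition 1.** Fix $a>1$ and $b>0$. Let $C$ be a uniformly random $s$-subset of $V=[n]$. The blocks are $C$ and $V\setminus C$. Each pair of distinct vertices independently receives a Poisson number of edges. Its mean is $b/n+a/|S|$ if both vertices lie in the same block $S$, and $b/n$ otherwise. The resulting graph is $G$.

Every vertex has expected degree $a+b-o(1)$, so degrees do not reveal $C$. Table 1 collects the parameters.

| Symbol | Meaning |
|---|---|
| $d=a+b$ | average degree |
| $\lambda=a/d$ | signal strength |
| $\beta>1$ | solution of $d\lambda^\beta=1$ |
| $\theta=\frac{\beta}{2(\beta-1)}$ | exponent with $d=a^{2\theta}$ |
| $k=n/s$ | size of the graph relative to the cluster |
| $m$ | number of seeds |
| $M=\max\{m,\,sk^{1-\beta}\}$ | excess at which cycles become useful |

*Table 1: Notation.*

### 2.3 Problem Statement

The algorithm knows the parameters and receives a uniformly random $m$-subset $\Gamma\subset C$. Throughout the paper,
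$$
s=n^{\alpha+o(1)},\qquad m=n^{\kappa+o(1)},\qquad 0\le\kappa<\alpha<1,\qquad m\to\infty .
$$
A *query* names any vertex and returns all its incident edges. Queries may be adaptive, and computation is unrestricted. A vertex is *seen* if it is a seed, is queried, or appears in an answer.

The algorithm *extracts* $C$ if, for some constant $c>0$, its output $\widehat C$ satisfies $|\widehat C\cap C|\ge cs$ and $|\widehat C\setminus C|=o(s)$ whp. Our bounds are expressed through
$$
Q_0=m\Big(\frac{Ms}{m^2}\Big)^{\theta}
=\max\Big\{m\Big(\frac sm\Big)^{\theta},\ m\Big(\frac sm\Big)^{2\theta}k^{-\beta/2}\Big\}. \tag{1}
$$

## 3 Local Clustering via Short Cycles

We first explain (1) informally. A subgraph of excess $X$ needs about $X\log_a(s/X)$ edges inside $C$, and about $X\log_d(n/X)$ edges outside $C$. The first number is smaller when $X>sk^{1-\beta}$. From that point on, a subgraph with many short cycles identifies part of $C$, and it gives more information than the seeds once $X>m$.

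A ball of radius $h$ around $\Gamma$ costs about $md^h$ queries. It reaches about $ma^h$ vertices by paths inside $C$, and these span about $(ma^h)^2/s$ additional edges. Setting this number equal to $M$ gives the cost $Q_0$.

### 3.1 Main Algorithm

The algorithm reserves a small fraction of the edges as a source of fresh randomness, which is the usual sprinkling device. Write $N_i[S]$ for $S$ together with its neighbors in the layer $G_i$ defined below.

**Algorithm 1: Cycle-Based Local Cluster Extraction**

**Input:** Query access to $G$ and the seeds $\Gamma$.

**Parameter:** A small $\epsilon>0$, $R=\lceil1/\epsilon\rceil+1$, the constant $c_0$ of Lemma 2, and $\eta=c_0^2/(40a)$.

**Output:** A set $\widehat C$.

1. Assign each edge, when first seen, to one layer: to each of $G_1,\dots,G_R$ with probability $1/\log n$, and otherwise to $G_0$. Set $a_0=(1-R/\log n)(a+b/k)$, $A=\Gamma$ and $y=m$.
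2. For $i=1,2,\dots$, while $y\le sn^{-4\epsilon}$:
   - Set $B=\max\{y,\,sk^{1-\beta}n^{6\beta\epsilon}\}$ and $X=\lceil Bn^{2\epsilon}\rceil$. Let $h,t\ge0$ be the least integers with $ya_0^h\ge B$ and $Ba_0^{2t}\ge100\,sn^{2\epsilon}$.
   - Query the $G_0$-ball of radius $h+t$ around $A$. Search it for a subgraph $F\subset G_0$ with no isolated vertices, excess at least $X$, and at most $(2t+2)X$ edges.
   - Set $A=N_i[V(F)]$ and $y=\lfloor X/\log^4n\rfloor$.
3. Let $h$ be the largest integer with $ya_0^h\le c_0s$. Query the $G_0$-ball of radius $h$ around $A$. Among its subsets of size at most $s$, choose $T$ to maximize $e_0(T)-(1+\eta)|T|$, where $e_0(T)$ counts the edges of $G_0[T]$.
4. Set $r=\lceil\sqrt{\log n}\rceil$. Return the vertices that lie on a $G_0$-path of length between $1$ and $2r$ with both ends in $N_R[T]$.

**Remark 1.** The set $T$ plays the role of the removal set in [6]. Here its near containment in the cluster is proved rather than assumed.

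### 3.2 Theoretical Analysis

Let $G^-$ be $G$ without the edges inside $C$. Every pair has mean multiplicity at most $d_1/n$ in $G^-$, where $d_1=b+an/(n-s)$. For $h=O(\log n)$ we have $d_1^h=\Theta(d^h)$ and $a_0^h=\Theta(a^h)$.

**Lemma 1.** *Each of the following holds whp.*

*(a) All degrees are at most $\log n$. For all $h$, every ball of radius $h$ around a vertex has at most $d^h\log^2n$ vertices.*

*(b) For given integers $E\ge x\ge1$ with $x(E/x)^3d_1^{E/x}\le n^{1-\epsilon}$, no subgraph of $G^-$ has at most $E$ edges and excess at least $x$.*

*(c) Every $U\subset V\setminus C$ with $sk^{-\eta/2}\le|U|\le s$ meets fewer than $(1+\eta)|U|$ edges of $G[U\cup C]$.*

*Proof.* (a) The degree bound is a Poisson tail estimate. The sphere sizes around a vertex are dominated by the generations $Z_h$ of a Poisson$(d)$ branching process. The functions $\phi_h(u)=\log\mathbb Ee^{uZ_h}$ satisfy $\phi_{h+1}=d(e^{\phi_h}-1)$. Hence $\mathbb Ee^{uZ_h/d^h}$ is bounded in $h$ for a small $u>0$. Apply Markov's inequality and a union bound.

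(b) A minimal such subgraph has excess exactly $x$, minimum degree at least two, and no component that is a cycle. It therefore consists of $j\le2x$ vertices of degree at least three, joined by $j+x$ possibly closed paths.

There are at most $(en/j)^j$ choices of these vertices, $(2ej)^{j+x}$ multisets of endpoint pairs, and $\binom E{j+x}\le(eE/x)^{3x}$ choices of lengths. A path of length $l$ contributes at most $d_1^l/n$ to the expected count. The expected number of such subgraphs is thus at most
$$
\big(Kx(E/x)^3d_1^{E/x}/n\big)^x=o(1).
$$

(c) For $|U|=u$, the number of edges in question is Poisson with mean at most $2d_1u/k$. The probability that some set of size $u$ violates the claim is at most
$$
(en/u)^u(2ed_1/k)^{(1+\eta)u}\le(Kk^{-\eta/2})^u .
$$
Sum over $u$. ∎

**Lemma 2.** *There is a constant $c_0\in(0,1)$ with the following property. Let $A_0\subset C$ be independent of $G_0$ given $C$, with $|A_0|=y\to\infty$, and let $ya_0^h\le c_0s$. Let $Y_i$ be the size of level $i$ of breadth-first search from $A_0$ in $G_0[C]$. Then whp*
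$$
ya_0^i/2\le Y_i\le2ya_0^i\qquad(0\le i\le h).
$$
*Given the search forest, the number of $G_0$-edges inside level $h$ is Poisson with mean $\binom{Y_h}2a_0/s$.*

*Proof.* Given the earlier levels, $Y_{i+1}$ is binomial with $s-\sum_{j\le i}Y_j$ trials and success probability $1-e^{-a_0Y_i/s}$. While the claimed bounds hold, its mean is $a_0Y_i(1-O(ya_0^i/s))$. By Chebyshev's inequality, it is within $Y_i^{3/4}$ of its mean except with probability $O(Y_i^{-1/2})$. The relative errors sum to $O(c_0+y^{-1/4})$, and the failure probabilities sum to $O(y^{-1/2})$. The search never examines a pair inside level $h$, which gives the last assertion. ∎

Let $c(a)$ be the probability that the root of a Poisson$(a)$ branching tree has at least two children with infinite progeny. It is positive for $a>1$ and tends to one as $a\to\infty$.

**Theorem 1.** *For all $a>1$, $b>0$ and all sufficiently small $\epsilon>0$, Algorithm 1 whp makes at most $\max\{s,Q_0\}\,n^{O(\epsilon)}$ queries and returns a set with*
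$$
|\widehat C\cap C|\ge(c(a)-o(1))s,\qquad|\widehat C\setminus C|=o(s).
$$

*Proof.* Take $\epsilon$ so small that $m$ and $sk^{1-\beta}n^{6\beta\epsilon}$ are at most $sn^{-4\epsilon}$. The numerical parameters of the algorithm are deterministic. Each round multiplies $y$ by at least $n^\epsilon$, so there are fewer than $R$ rounds.

We maintain the following invariant whp: $|A|\le yn^{o(1)}$, and $A$ contains a $y$-subset $A_0\subset C$ that is independent of $G_0$. It holds initially.

*Existence of $F$.* We have $ya_0^{h+t}=O(n^\epsilon\sqrt{Bs})=o(s)$, so Lemma 2 applies. Level $h$ has $Y_h=O(B)$ vertices, and level $h+t$ spans at least $2X$ edges whp. Choose $X+Y_h$ of these edges and add the search paths from their endpoints back to level $h$. These paths form a forest with at most $Y_h$ components. The resulting graph has excess at least $X$ and at most $(X+Y_h)(2t+1)\le(2t+2)X$ edges.

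*Quality of $F$.* Put $E=(2t+2)X$ and $x=\lceil(1-1/\log n)X\rceil$. Then $E/x=2t+O(1)$. Since $2\theta-1=1/(\beta-1)$ and $\theta>1/2$,
$$
x(E/x)^3d_1^{E/x}\le n^{2\epsilon+4\theta\epsilon+o(1)}\,s\,(s/B)^{2\theta-1}
\le n^{1+2\epsilon-8\theta\epsilon+o(1)}\le n^{1-\epsilon}.
$$
By Lemma 1(b), every admissible $F$ has more than $X-x$ edges inside $C$. By the degree bound, it has at least $X/\log^2n$ vertices in $C$.

The layer $G_i$ has not been used so far. Given the earlier layers, each vertex of $C$ independently belongs to $N_i[V(F)]$ with probability at least $X/(2s\log^3n)$. This exceeds $2y/s$ for the new value of $y$. Hence the new $A$ contains a binomial subset of $C$ of density $2y/s$ that is independent of $G_0$, and whp this subset has at least $y$ elements. Also $|A|\le2E(1+\log n)$. The invariant is restored.

*Step 3.* Now $sn^{-4\epsilon}<y=o(s)$. By Lemma 2, the last level spans at least $4\eta s$ edges whp. The union $S$ of the levels is spanned by a forest with $y$ components, so $e_0(S)-(1+\eta)|S|\ge2\eta s$. In particular $e_0(T)\ge2\eta s$.

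Deleting $U=T\setminus C$ cannot improve the objective, so $U$ meets at least $(1+\eta)|U|$ edges of $G_0[T]$. Parts (c) and (a) of Lemma 1 give
$$
|T\setminus C|<sk^{-\eta/2},\qquad|T\cap C|\ge\eta s/\log n .
$$

*Step 4.* Call $v\in C$ good if its ball of radius $r$ in $G_0[C]$ is a tree with two branches of at least $\log^3n$ vertices each. Such balls have size $n^{o(1)}$, so the balls around two given vertices couple whp with independent Poisson$(a_0)$ trees. By Chebyshev's inequality, at least $(c(a)-o(1))s$ vertices are good whp.

Given the other layers, each vertex of $C$ independently lies in $N_R[T]$ with probability at least $\eta/(2\log^2n)$. Both branches of a good vertex therefore meet $N_R[T]$ with probability $1-o(1)$. By Markov's inequality, all but $o(s)$ good vertices are returned whp.

Now let $v\in\widehat C\setminus C$. Extend its path by at most one $G_R$-edge at each end so that both ends lie in $T$. There are two cases.

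- Some end lies in $T\setminus C$. By Lemma 1(a), this accounts for at most $sk^{-\eta/2}n^{o(1)}$ vertices $v$.
- Both ends lie in $C$. Then $v$ lies on a trail of length $l\le2r+2$ whose ends are in $C$ and whose interior is outside $C$. The expected number of such trails is at most $sd_1^l/k$.

Both contributions are $o(s)$ whp.

*Cost.* A round of Step 2 costs at most
$$
n^{o(1)}\,y\,d^{h+t}\le n^{O(\epsilon)}\max\big\{y(s/y)^\theta,\ y(s/y)^{2\theta}k^{-\beta/2}\big\}.
$$
The logarithm of this maximum is convex in $\log y$. The maximum equals $Q_0$ at $y=m$ and $s$ at $y=s$, so it never exceeds $\max\{s,Q_0\}$. Steps 3 and 4 cost $sn^{O(\epsilon)}$. ∎

## 4 Optimality among Adaptive Algorithms

Until the end of the proof of Theorem 2, assume $\beta<3$. Fix $\epsilon>0$ and an algorithm that makes at most
$$
Q\le n^{-\epsilon}\min\{Q_0,\ k\sqrt{Ms}\} \tag{2}
$$
queries. Put $N=\lceil(Q+m)\log^2n\rceil$. Note that $m^{1/\beta}Q_0^{1-1/\beta}=\sqrt{Ms}$, and that $m$ is polynomially smaller than both terms of the minimum. Hence there is $\delta>0$ with
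$$
m^{1/\beta}N^{1-1/\beta}+N/k\le n^{-4\delta}\sqrt{Ms}.
$$
For a constant $q\in(\beta,3)$, define
$$
\mu=\lfloor n^{-2\delta}\sqrt{Ms}\rfloor,\qquad D=nk^{-q},\qquad J_*=m+Nk^{-q}+\log^2n .
$$
We take $q$ so close to $\beta$ that
$$
J_*^{1/q}N^{1-1/q}\le n^{-\delta}\mu,\qquad \mu^2/s\le n^{-3\delta}\max\{m,D\}. \tag{3}
$$
In particular $N/k\le\mu=o(s)$, $N=o(n)$ and $J_*=o(\mu)$.

### 4.1 The Exploration Process

We generate the graph as it is queried, as is standard in property testing [13]. The process creates *nodes*. Each node $v$ has a hidden bit $\sigma_v$ and eventually a visible *name* in $V$. Several nodes may share a name. There are initially $2m$ nodes, all with bit 1. Put $\lambda'=\lambda/(1-(1-\lambda)/k)$. There are four operations.

- **Create** a free node with bit 0.
- **Expand** a named node $u$. This creates a Poisson$(d)$ number of children. Each child independently gets the bit $\sigma_u$ with probability $\lambda'$, and the bit 0 otherwise.
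- **Activate** a new node. Its bit is set to 1 with probability $1/k$ if the node is free, and with probability $(1-\lambda)/k$ otherwise.
- **Name** an activated node. The name is uniform in $C$ if the bit is 1, and uniform in $V\setminus C$ otherwise.

Each node is activated and named once, and expanded at most once. The *history* records the operations, numbers of children, names and the algorithm's coins, but no bits.

This process simulates the algorithm as follows.

- The first $m$ distinct names of initial nodes serve as $\Gamma$.
- To answer the first query to a seen vertex, expand a node bearing its name, then activate and name the children. The name of a child is uniform in the parent's block with probability $\lambda$, and uniform in $V$ otherwise. Discard the names of the current and previously queried vertices. By Poisson splitting, the remaining children give exactly the unexposed incident edges.
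- By invariance under relabeling, a query to an unseen vertex may be taken to be a query to a uniformly random unseen vertex. We find one by creating free nodes until an unseen name appears.

The expected number of nodes is $O(Q+m)$. We halt if fewer than $m$ distinct initial names appear or if more than $N$ nodes would be needed, truncating the last expansion if necessary. This has probability $o(1)$. There are at most $4N$ operations, and we pad with idle steps. Every seen vertex of $C$ is the name of a node with bit 1.

Let $\mathbb P$ be the law of the process. Let $\mathbb P_0$ be the law obtained by making all names uniform in $V$, independently of the bits. Under $\mathbb P$, given the history and the bits, $C$ is uniform among the $s$-sets consistent with them.

Suppose $v$ is about to be named. Let $U$ contain one node for each name used so far, and write $\tilde\sigma_u=\sigma_u+1/k$. The density $\ell$ of the next name relative to the uniform law takes a value $\ell_u$ at the name of $u\in U$, and a common value $\ell_*$ at all unused names. Direct computation gives
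$$
\ell_u-1=\frac{(k\sigma_u-1)(k\sigma_v-1)}{k-1},\qquad
\ell_*-1=-\frac{1}{n-|U|}\sum_{u\in U}(\ell_u-1).
$$
In particular,
$$
|\ell_u-1|\le2k\,\tilde\sigma_u\tilde\sigma_v. \tag{4}
$$
For a measure $\xi$ on bit vectors, let $\Delta=\int(\ell-1)\,d\xi$, and let $\Delta_u$ be its value at the name of $u$. Let $f$ be even and convex with $f(0)=0$. Since $|U|\le n-|U|$, Jensen's inequality gives, on averaging over the next name,
$$
\mathbb E_0\Delta=0,\qquad \mathbb E_0f(\Delta)\le\frac2n\sum_{u\in U}f(\Delta_u). \tag{5}
$$

Let $\Lambda_t$ be the product of the densities $\ell$ up to time $t$. This is the likelihood ratio of the history and bits under $\mathbb P$ and $\mathbb P_0$. Put $J_0=\mu^2\log^2n/s$. A bit vector is *alive* at time $t$ if at most $\mu$ named nodes have bit 1 and $\Lambda_{t'}\le e^{J_0}$ for all $t'\le t$.

Let $\pi_t$ be the $\mathbb P_0$-law of the bits given the history, and define
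$$
\bar\nu_t=\mathbf 1_{\rm alive}\,\Lambda_t\,\pi_t .
$$
For every event $\mathcal A$ determined by the history and bits at time $t$,
$$
\mathbb P(\mathcal A\text{ and alive at time }t)=\mathbb E_0\,\bar\nu_t(\mathcal A). \tag{6}
$$
The first three operations do not change the bits of named nodes. They therefore act on both $\pi_t$ and $\bar\nu_t$ by the Markov kernels described above.

### 4.2 A Fractional Moment Potential

For a set $W$ of nodes, write $\sigma^W=\prod_{v\in W}\sigma_v$. For a finite measure $\nu$ on bit vectors, write $\nu[W]=\int\sigma^Wd\nu$.

Since $q>\beta$, we can fix $\gamma>0$ with $d\lambda^q<1-4\gamma$. Fix $z_0\in(0,1)$ such that
$$
(1+\gamma z)e^{d(\lambda')^qz}-1\le(1-2\gamma)z\qquad(0<z\le z_0). \tag{7}
$$
Given a constant $z\le z_0$, give each node the weight $z$ when it is new, $(1-\gamma)z$ once activated, $(1-2\gamma)z$ once named, and $\gamma z$ once expanded. Let $w(W)$ be the product of the weights in $W$, and set
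$$
\Phi(\nu)=\sum_W w(W)\,\nu[W]^q .
$$
The sum runs over all sets of existing nodes, including the empty set. Decreasing $\nu$ can only decrease $\Phi$.

**Lemma 3.** *For every finite measure $\nu$, creation leaves $\Phi$ unchanged, expansion does not increase its expectation, and activation multiplies it by at most $1+Kk^{-q}$.*

*Proof.* A set containing a newly created free node contributes zero, which proves the first claim.

Suppose $u$ is expanded and has $P$ children. Let $W$ be a set of old nodes avoiding $u$, and let $Y$ be a nonempty subset of $u$ and its children. The new measure satisfies
$$
\nu'[W\cup Y]=(\lambda')^{|Y\setminus\{u\}|}\,\nu[W\cup\{u\}].
$$
The total coefficient of $w(W)\nu[W\cup\{u\}]^q$ therefore changes from $(1-2\gamma)z$ to $(1+\gamma z)(1+(\lambda')^qz)^P-1$. By (7), its expectation does not increase. Truncating $P$ only lowers it.

Suppose $v$ is activated, and let $v\notin W$. Then $\nu'[W]=\nu[W]$ and $\nu'[W\cup\{v\}]\le\nu[W\cup\{v\}]+\nu[W]/k$. The last claim follows from $(1-\gamma)(x+y)^q\le x^q+Ky^q$ for $x,y\ge0$. ∎

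Let $H(z,J)$ be the statement
$$
\mathbb E_0\sum_Wz^{|W|}\,\bar\nu_t[W]^q\le e^J\qquad\text{for all }t\le4N .
$$
Naming does not change $\pi_t$, and initially $\Phi=(1+z)^{2m}$. Lemma 3 thus gives $\mathbb E_0\Phi(\pi_t)\le e^{KJ_*}$. Since $\bar\nu_t\le e^{J_0}\pi_t$, we obtain the crude bound
$$
H(\gamma z_0,\ qJ_0+KJ_*). \tag{8}
$$
The next lemma reduces such a bound by a polynomial factor in the exponent.

**Lemma 4.** *Let $z\le z_0$ be a positive constant, and let $J_*\le J\le Dn^{-\delta}$. Then $H(e^2z,J)$ implies*
$$
H\Big(\gamma z,\ KJ_*+KJ\,\frac{n^\delta\mu^2}{sD}\Big).
$$

*Proof.* Put $\tau=Jn^\delta/D\le1$. We use an elementary inequality of the kind underlying the moment bounds of [16, 17]. For $x\ge0$ and $x+\Delta\ge0$,
$$
(x+\Delta)^q\le x^q+qx^{q-1}\Delta+K_0\big(\tau x^{q-1}|\Delta|+\tau^{-1}|\Delta|^q\big), \tag{9}
$$
where $K_0$ depends only on $q$. To check it, scale to $x=1$. The remainder is $O(|\Delta|^q)$ for $|\Delta|\ge1$ and $O(\Delta^2)$ for $|\Delta|\le1$. In the second case,
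$$
\Delta^2\le\tau|\Delta|+\tau^{-1}|\Delta|^3\le\tau|\Delta|+\tau^{-1}|\Delta|^q,
$$
because $q\le3$.

We cancel the first error term of (9) by damping the measure. Put $g=8K_0\tau\mu/s=o(1)$ and
$$
\nu_t=\bar\nu_t\prod_{v\text{ named}}(1-g\tilde\sigma_v).
$$
On alive vectors, the sum of $\tilde\sigma_v$ over named nodes is at most $\mu+N/k\le2\mu$. Hence
$$
e^{-4g\mu}\,\bar\nu_t\le\nu_t\le\bar\nu_t. \tag{10}
$$

Lemma 3 controls $\Phi(\nu_t)$ at all steps except naming. Suppose $v$ is named, and write $\nu,\nu'$ for the measures before and after. Put $\nu^-=(1-g\tilde\sigma_v)\nu$, so that $\nu'\le\ell\,\nu^-$. Fix $W$, and let
$$
x=\nu^-[W],\qquad\Delta_u=\int\sigma^W(\ell_u-1)\,d\nu^- .
$$
Conditionally on the history, (5) and (9) give
$$
\mathbb E_0\,\nu'[W]^q\le x^q+\frac{2K_0\tau}{n}\,x^{q-1}\sum_{u\in U}|\Delta_u|+\frac{2K_0}{\tau n}\sum_{u\in U}|\Delta_u|^q .
$$
By (4), $\sum_u|\Delta_u|\le4k\mu\int\sigma^W\tilde\sigma_v\,d\nu$. By the choice of $g$, the middle term is at most $x^{q-1}(\nu[W]-x)$. Since $x\le\nu[W]$, we get
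$$
\mathbb E_0\,\nu'[W]^q\le\nu[W]^q+\frac{2K_0}{\tau n}\sum_{u\in U}|\Delta_u|^q. \tag{11}
$$

It remains to sum the last term over $W$. Again by (4),
$$
|\Delta_u|^q\le K\Big(k^q\nu[W\cup\{u,v\}]^q+\nu[W\cup\{u\}]^q+\nu[W\cup\{v\}]^q+k^{-q}\nu[W]^q\Big).
$$
Use the weights from before the step. Let $\Phi_v$ be the part of $\Phi=\Phi(\nu)$ that comes from sets containing $v$, and let $\Phi_>$ be the part that comes from sets with more than $J$ elements.

For fixed $Y\subset W'$ with $|Y|\le2$, the sets $W$ satisfying $W\cup Y=W'$ have total weight at most $Kw(W')$. In the first two terms, a given $W'$ arises from at most $|W'|$ choices of $u$. In the last two, there are at most $N$ choices. Therefore
$$
\begin{aligned}
\sum_Ww(W)\sum_{u\in U}|\Delta_u|^q
&\le K\big(k^qJ\Phi_v+J\Phi+N\Phi_v+Nk^{-q}\Phi+k^qN\Phi_>\big)\\
&\le Kk^qJ\big(\Phi_v+k^{-q}\Phi+N\Phi_>\big),
\end{aligned}
$$
where we used $Nk^{-q}\le J$.

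Now $k^qJ/(\tau n)=n^{-\delta}$. Naming also lowers the weight of $v$, which removes at least $\gamma\Phi_v$ from the weighted sum of the first terms in (11). This absorbs the error $Kn^{-\delta}\Phi_v$ and leaves
$$
\mathbb E_0\,\Phi(\nu')\le(1+k^{-q})\,\Phi(\nu)+N\Phi_> .
$$

All weights are at most $z$, and $\nu_t\le\bar\nu_t$. Averaging over the history, the hypothesis $H(e^2z,J)$ gives $\mathbb E_0\Phi_>\le e^{-2J}e^J=e^{-J}$. Combining the naming steps with Lemma 3,
$$
\mathbb E_0\,\Phi(\nu_t)\le e^{KNk^{-q}}\big((1+z)^{2m}+N^2e^{-J}\big)\le e^{KJ_*}.
$$
All weights are at least $\gamma z$, so (10) yields $H(\gamma z,\,KJ_*+4qg\mu)$. Substituting the values of $g$ and $\tau$ finishes the proof. ∎

### 4.3 The Label Threshold

**Theorem 2.** *Suppose $\beta<3$, and fix $\epsilon>0$. Every algorithm that makes at most $n^{-\epsilon}\min\{Q_0,k\sqrt{Ms}\}$ queries sees fewer than $\sqrt{Ms}$ vertices of $C$ whp.*

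*Proof.* We first show that $H(z,KJ_*)$ holds for some constant $z>0$. If $J_0\le J_*$, this follows from (8).

Otherwise $J_0>m$, and (3) forces $D>m$ and $\mu^2/s\le n^{-3\delta}D$. The exponent in (8) is then $O(J_0)=o(Dn^{-\delta})$. Lemma 4 replaces an exponent $J$ by $KJ_*+Jn^{-\delta}$, which is again in its admissible range, and shrinks $z$ by a constant factor. After $\lceil1/\delta\rceil$ applications, the exponent is at most $KJ_*$.

Let $S_t$ be the number of named nodes with bit 1, and put $j=\lceil J_*\rceil$. By (6), Hölder's inequality and (3),
$$
\begin{aligned}
\mathbb P(S_t=\mu\text{ and alive at time }t)
&\le\binom\mu j^{-1}\,\mathbb E_0\sum_{|W|=j}\bar\nu_t[W]\\
&\le\binom\mu j^{-1}\binom Nj^{1-1/q}\big(z^{-j}e^{KJ_*}\big)^{1/q}\\
&\le\Big(\frac{Kj^{1/q}N^{1-1/q}}{\mu}\Big)^j\le(Kn^{-\delta})^j .
\end{aligned}
$$
Since $j\ge\log^2n$, the sum over $t\le4N$ is $o(1)$.

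It remains to show that whp $\Lambda_t$ does not exceed $e^{J_0}$ up to the time when $S_t$ first reaches $\mu$. Consider a step that names $v$ and begins with $S_t<\mu$. We have $0\le\ell\le n$, and so $\ell\log^+\ell\le(1+\log n)|\ell-1|$. Given the history and the bits, (4) and (5) imply
$$
\mathbb E\log^+\ell=\mathbb E_0[\ell\log^+\ell]\le8(1+\log n)\,\mu\,\tilde\sigma_v/s .
$$
The values $\tilde\sigma_v$ over all such steps sum to at most $2\mu$. The expected sum of $\log^+\ell$ is thus $O(\mu^2\log n/s)=o(J_0)$, and Markov's inequality gives the claim.

Hence whp $S_t<\mu$ at all times, and the algorithm sees fewer than $\mu$ vertices of $C$. ∎

We now combine the two bounds.

**Theorem 3.** *In the setting of Section 2, suppose that $\alpha\le3/4$ or $\beta<3$. Consider the condition*
$$
\beta\ge2\qquad\text{and}\qquad\kappa\ \ge\ \alpha-\frac{\beta(\beta-1)}2\,(1-\alpha). \tag{12}
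$$

*(i) If (12) holds, then for every $\epsilon>0$ the cluster can be extracted with $s^{1+\epsilon}$ queries.*

*(ii) If (12) fails, there is $\epsilon>0$ with the following property. Any set of at most $s^{1+\epsilon}$ vertices computed with at most $s^{1+\epsilon}$ queries contains at most $s^{1-\epsilon}$ vertices of $C$ whp.*

*(iii) If (12) fails and $Q_0\le k\sqrt{Ms}$, then for every $\epsilon>0$ extraction is possible with $Q_0n^{\epsilon}$ queries and impossible with $Q_0n^{-\epsilon}$ queries.*

*Proof.* Since $\kappa<\alpha$, the first term in (1) is at most $sn^{o(1)}$ exactly when $\theta\le1$, that is, when $\beta\ge2$. The second term equals $s(s/m)^{1/(\beta-1)}k^{-\beta/2}$. It is at most $sn^{o(1)}$ exactly when the second inequality in (12) holds. Part (i) now follows from Theorem 1.

Suppose (12) fails. Then $\beta<3$, because $\beta\ge3$ and $\alpha\le3/4$ together imply (12). By the preceding paragraph, $Q_0$ is polynomially larger than $s$. So is $k\sqrt{Ms}\ge sk^{(3-\beta)/2}$. On the other hand, $\sqrt{Ms}$ is polynomially smaller than $s$. Let the algorithm finish by querying every vertex it outputs. Theorem 2 then gives (ii).

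A successful extraction outputs at most $2s$ vertices, so the same argument gives the lower bound in (iii). The upper bound in (iii) is Theorem 1. ∎

**Remark 2.** With $m=n^{o(1)}$ labels and $\alpha\le3/4$, condition (12) reads
$$
\beta\ \ge\ \max\Big\{2,\ \tfrac12+\sqrt{\tfrac14+\tfrac{2\alpha}{1-\alpha}}\Big\}.
$$
As the cluster grows from $n^{1/2}$ to $n^{3/4}$, the threshold moves from $d\lambda^2=1$ to $d\lambda^3=1$. For such $m$ and $k=n^\chi$, the two terms in (1) exchange dominance at $d\lambda^{1/\chi}=1$, the curve found in [11] for the model with many communities.

**Remark 3.** Take $a=b=3$ and $s=n^{0.7}$, so that $d\lambda^2=1.5$. With $n^{o(1)}$ labels, the optimal number of queries is about $n^{0.754}$. Bringing it down to $s^{1+o(1)}$ takes about $n^{0.085}$ labels. Both exponents are rounded values of the exact ones in Theorem 3.

## 5 Conclusions

We determined the label threshold for extracting a cluster with almost linearly many queries in the sparse two-block model with equal expected degrees, whenever $s\le n^{3/4}$ or $d\lambda^3<1$. Below this threshold, no adaptive exploration of that cost can repair the weakness of local initial cuts observed in [6].

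Three questions remain open. When $\alpha>3/4$ and $\beta\ge3$, condition (12) is still sufficient, but we prove no converse. When $Q_0$ is polynomially larger than $k\sqrt{Ms}$, our upper and lower bounds on queries do not match. Finally, Algorithm 1 uses exhaustive search, and we do not know whether a polynomial-time algorithm reaches the same threshold.

## References

[1] R. Andersen, F. Chung and K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.

[2] Z. A. Zhu, S. Lattanzi and V. Mirrokni. Local graph clustering beyond Cheeger's inequality. arXiv:1304.8132.

[3] L. Orecchia and Z. A. Zhu. Flow-based algorithms for local graph clustering. SODA, 2014.

[4] M.-J. Lai and D. Mckenzie. Compressive sensing for cut improvement and local clustering. SIAM J. Math. Data Sci., 2020.

[5] M.-J. Lai and Z. Shen. A compressed sensing based least squares approach to semi-supervised local cluster extraction. J. Sci. Comput., 2023.

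[6] Z. Shen, M.-J. Lai and S. Li. Graph-based semi-supervised local clustering with few labeled nodes. IJCAI, 2023. arXiv:2211.11114.

[7] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. Phys. Rev. E, 2011.

[8] F. Caltagirone, M. Lelarge and L. Miolane. Recovering asymmetric communities in the stochastic block model. IEEE Trans. Netw. Sci. Eng., 2018.

[9] V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. IEEE Trans. Inf. Theory, 2016.

[10] A. Montanari. Finding one community in a sparse graph. J. Stat. Phys., 2015.

[11] B. Chin, E. Mossel, Y. Sohn and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. COLT, 2025. arXiv:2503.03047.

[12] A. Carpentier, C. Giraud and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822.

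[13] O. Goldreich and D. Ron. Property testing in bounded degree graphs. Algorithmica, 2002.

[14] A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar and Y. Peres. Testing graph clusterability: algorithms and lower bounds. FOCS, 2018.

[15] S. Basu, M. Mukherjee, L. Oettershagen and S. Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055.

[16] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965.

[17] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. Israel J. Math., 1970.
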